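# The Price of a Spine in Rematerialization

Claude

*Autonomous unpublished manuscript*

## Abstract

A *spine* of a computation graph is a directed path added through all of its nodes in topological order. It forces every recomputation to replay a contiguous stretch of one fixed program. Kumar et al. showed that a suitable spine increases pathwidth by a factor of at most about two. We ask what the best spine costs in *memory* on an arbitrary graph. For $n$-node graphs with a schedule of length $T$, where $n^{\log n}\le T\le 2^n$, we show that the worst-case factor is $2^{\Theta(\sqrt{\log n\cdot\log\log T})}$. The upper bound also holds for shorter schedules. Memory $n^{o(1)}$ can always be preserved, but polylogarithmic memory cannot. If the new schedule must have polynomial length, every spine can raise the memory from $O(\log n)$ to $n^{1-\varepsilon}$.

## 1 Introduction

Rematerialization saves memory by discarding intermediate values and computing them again later. In its general form, any operation may be rerun whenever its inputs are available. Checkpointing a sequential program is more restrictive, because execution resumes from a saved point and proceeds in program order. The same restriction arises when a token, such as a random number generator state, is passed from each operation to the next.

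We model this restriction by choosing a topological order and adding an edge from each node to its successor. Kumar, Purohit, Svitkina, Vee and Wang [13] call the added path a *spine*. They use it as a preprocessing step, and prove that some spine keeps the pathwidth at most $2\,\mathrm{pw}(G)+O(1)$. Pathwidth, however, is only a proxy for memory. We ask the direct question: *does every graph that can be computed in little memory have a spine with which it can still be computed in little memory?*

To see why the order matters, consider a chain in which each node also reads one of many sources. Three units of memory suffice, since sources can be recomputed at will. If the spine lists each source just before its first use, recomputing a source may require rerunning part of the chain, which requires other sources in turn. If the spine lists all sources first, three units suffice again. In a general graph, one order must serve every context in which a node is recomputed.

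Informally, our main result is that a schedule with memory $s$ and length $T$ guarantees a spine needing memory at most
$$s\cdot 2^{O(\sqrt{\log n\cdot\log\log T})},$$
and that this is optimal, up to the constant in the exponent, for $n^{\log n}\le T\le 2^n$ (Theorems 6 and 10). The factor is $n^{o(1)}$ whenever $T=2^{n^{o(1)}}$. The upper bound assumes nothing about width. It rests on a separator theorem for every graph with a low-memory schedule: after a few nodes are deleted, the graph splits into a few layers, each with only small connected components.

We also show that no such guarantee can keep the length polynomial. Some graphs have schedules of linear length and logarithmic memory, yet with any spine they need length $n^{\Omega(\log n)}$ even when given memory $n^{1-\varepsilon}$ (Theorem 13).

## 2 Preliminaries

### 2.1 Computation Graphs and Schedules

We use the model of [13] with unit tensor sizes and unit operation times, which is the black pebble game. A *computation graph* $G=(V,E)$ is a directed acyclic graph (DAG) in which every node is an ancestor of one final node. A node counts as its own ancestor and descendant. We write $\mathrm{in}(u)$ for the inputs of $u$, and $\log$ for $\log_2$. Components ignore edge directions.

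A *schedule* of length $T$ is a sequence of nodes $u_1,\dots,u_T$ together with memory sets $U_0=\emptyset,U_1,\dots,U_T$ such that
$$\{u_t\}\cup\mathrm{in}(u_t)\subseteq U_t\subseteq U_{t-1}\cup\{u_t\}.$$
Its *memory* is $\max_t|U_t|$. A schedule *for* a computation graph must compute the final node, and hence every node. For any DAG $H$, let $M(H)$ be the least $s$ such that each node is computed by some schedule of memory at most $s$.

A schedule can be *restricted* to an induced subgraph $H[W]$ by dropping the steps outside $W$ and intersecting each memory set with $W$.

A set of nodes is *absent* at time $t$ if it is disjoint from $U_t$. A node is *seen* during a time interval $J$ if it lies in $U_t$ for some $t\in J$.

**Lemma 1.** *Suppose a directed path is absent at time $t$ and its last node is in memory at time $t'>t$. Then all its nodes are computed, and all their inputs are seen, during $(t,t']$.*

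*Proof.* The last node is computed in this interval, and its inputs are then in memory. Continue backwards along the path. ∎

### 2.2 Spines and Layerings

For a topological order $\pi$ of $G$, let $G_\pi$ be $G$ with an edge added from each node to the next node in $\pi$. Put
$$M_{\rm sp}(G)=\min_\pi M(G_\pi).$$
The *price of a spine*, $P(n,T)$, is the maximum of $M_{\rm sp}(G)/s$ over all computation graphs $G$ with at most $n$ nodes and all schedules for $G$ of length at most $T$, where $s$ is the memory of the schedule.

A shortest schedule of memory at most $s$ never repeats a memory set, so its length is at most $\min\{2^n,(n+1)^s\}$. We therefore take $n\le T\le 2^n$, with $n$ sufficiently large.

A *layering* of a DAG is an ordered partition $L_1,\dots,L_\rho$ of its nodes with no edge from a later part to an earlier one. Parts may be empty and may contain edges. The following ways of combining schedules are standard.

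**Lemma 2.** *Let $H$ be a DAG of in-degree at most $\Delta$.*

*(a) For any node set $X$, $M(H)\le M(H-X)+|X|+\Delta$.*

*(b) For any layering, $M(H)\le\sum_i\big(M(H[L_i])+\Delta\big)$.*

*(c) Suppose that in a layering, for every $i$, at most $p$ nodes of $L_1\cup\dots\cup L_i$ have an edge to a later part. Then $M(H)\le\max_iM(H[L_i])+2p$.*

*Proof.* (a) Once all ancestors of $v\notin X$ that lie in $X$ are stored, we can compute $v$ with $M(H-X)$ further units, using a schedule in $H-X$ restricted to the ancestors of $v$. Compute and keep the nodes of $X$ in topological order, gathering the at most $\Delta$ inputs of each in this way. Then compute the desired node.

(b) To compute a node of $L_i$, follow a schedule in $H[L_i]$. Before each step, recursively gather its at most $\Delta$ inputs from earlier parts.

(c) Let $A_i$ be the set of at most $p$ nodes in the hypothesis, with $A_0=\emptyset$. With $A_{i-1}$ stored, any node of $L_i$ can be computed with $M(H[L_i])$ further units. Since $A_i\subseteq A_{i-1}\cup L_i$, we can gather $A_i$ and then discard everything else. Repeat until the desired part is reached. ∎

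## 3 Low-Memory Spines via Layered Separators

In this section $G$ has at most $n$ nodes and a schedule of memory $s$ and length at most $T$. Its in-degree is thus at most $s-1$. Fix a real number $B\ge2$ and put $\lambda=1+\lceil\log T\rceil$.

We first delete a few nodes so that every remaining node has few ancestors of comparable difficulty.

**Lemma 3.** *Let $W\subseteq V$ have $m\ge1$ nodes. There are a set $X\subseteq W$ with $|X|\le s\lambda B^2$ and a layering of $G[W\setminus X]$ into $\lambda$ parts such that, in $G[W\setminus X]$, every node has at most $m/B^2$ ancestors in its own part.*

*Proof.* Given $X$ and $v\in W\setminus X$, let $\tau(v)$ be the least length of a schedule in $G[W\setminus X]$ that has memory at most $s$ and computes $v$. By restriction, $\tau(v)\le T$. Define the *rank* of $v$ as $1+\lceil\log\tau(v)\rceil$, and give the nodes of $X$ rank zero. Ranks are nondecreasing along the edges of $G[W\setminus X]$. Enlarging $X$ never increases a rank, again by restriction.

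Start with $X=\emptyset$. Suppose some node $v$ of rank $j\ge1$ has more than $m/B^2$ ancestors of rank $j$ in $G[W\setminus X]$. We lower the rank of all these ancestors by adding at most $s$ nodes to $X$.

If $j=1$, then $v$ is a source, and we add $v$ itself. Otherwise, take a shortest schedule for $v$ and add its memory set at time $2^{j-2}$. After restriction to the new graph, the memory at that time is empty. The schedule therefore splits into two valid schedules, each of length at most $2^{j-2}$. Every former ancestor of $v$ is now in $X$ or is computed by one of the two, so its rank is below $j$.

The sum of the ranks starts at no more than $\lambda m$ and falls by more than $m/B^2$ in each round. The process thus stops within $\lambda B^2$ rounds. The final rank classes form the required layering. ∎

Small ancestor sets do not imply small components. We obtain small components by subdividing the layers.

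**Lemma 4** (Layered Separator)**.** *Let $W\subseteq V$ have $m\ge1$ nodes. There are a set $X\subseteq W$ with $|X|\le s\lambda B^2$ and a layering of $G[W\setminus X]$ into $\rho=O(\lambda\log^2n)$ parts such that every component of every part has at most $m/B$ nodes.*

*Proof.* Take $X$ from Lemma 3, and let $R$ be the subgraph induced by one part. It suffices to layer $R$ into $O(\log^2n)$ parts with small components.

There are at most $m^2/B^2$ ancestor–descendant pairs in $R$. Hence at most $m/B$ nodes have more than $m/B$ descendants in $R$. This set is closed under taking ancestors in $R$, and we make it the first part. Let $R'$ be the remaining graph. From now on, ancestors and descendants are taken in $R'$.

For $0\le i\le\log n$, let $R_i$ consist of the nodes whose number of ancestors lies in $[2^i,2^{i+1})$. We claim there is a set $Y_i$ of nodes of $R'$ such that every node of $R_i$ has between $1$ and $36\ln n$ ancestors in $Y_i$.

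If $2^i\le3\ln n$, take all nodes. Otherwise, sample nodes independently with probability $3\ln n/2^i$. For a node of $R_i$, the number of sampled ancestors has mean between $3\ln n$ and $6\ln n$. It is zero with probability at most $n^{-3}$. By the Chernoff bound, it exceeds $36\ln n$ with probability at most $2^{-36\ln n}$. A union bound proves the claim.

Assign to $v\in R_i$ the pair $(i,\text{number of ancestors of }v\text{ in }Y_i)$. These pairs are lexicographically nondecreasing along edges, so they define a layering of $R'$ into $O(\log^2n)$ parts.

For an edge inside one part, the two endpoints have nested sets of ancestors in $Y_i$, and these sets have the same size. The sets are therefore equal. All nodes of a component thus share an ancestor in $R'$, and that ancestor has at most $m/B$ descendants. ∎

We would like to list the nodes layer by layer and component by component. This may not be a topological order, because a path through $X$ can lead from a later layer to an earlier one. The recursion therefore carries a second ordered partition.

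The input is a set $W\subseteq V$ with a layering of $G[W]$ whose parts we call *slices*. The output is a topological order of each slice. The resulting *threaded graph* is $G[W]$ with a path added through each slice in its order. No edges are added between slices. When $V$ is the only slice, the threaded graph is $G$ with a spine.

---

**Algorithm 1:** `Thread`$(W,\text{slices})$

1. If $W$ is empty, return. Otherwise obtain $X$ and $L_1,\dots,L_\rho$ from Lemma 4. Fix an order of the components of each $L_i$.
2. Sort each slice topologically and cut it at the nodes of $X$. Call the resulting subsets of $W\setminus X$ *pieces*.
3. For every component $C$ of every $L_i$, call `Thread` on $C$, using its intersections with the pieces as slices.
4. Reorder each piece first by layer, then by component, and then by the order returned for that component.
5. Return the slices, keeping the nodes of $X$ in their places between the pieces.

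---

Let $F(m,p)$ be the largest value of $M(H)$ over threaded graphs $H$ produced from at most $m$ nodes and at most $p$ slices. Put $x=\lceil s\lambda B^2\rceil$.

**Lemma 5.** *Algorithm 1 returns a topological order of each slice, and*
$$F(m,p)\le x+s+\rho\,\big(F(m/B,\,p+x)+2(p+x)+s\big).$$

*Proof.* There are at most $p+x$ pieces. In their natural order they form a layering of $G[W\setminus X]$, so the recursive calls receive valid inputs. An edge inside a piece either goes to a later layer or stays inside one component. By induction, Step 4 orders each piece topologically. Reordering within pieces does not affect any other edge, which proves the first claim.

Let $H$ be the threaded graph. Its in-degree is at most $s$. The graph $H-X$ is $G[W\setminus X]$ with one path through each piece, and each path visits the layers in order. Thus $L_1,\dots,L_\rho$ is a layering of $H-X$. By Lemma 2(a) and (b),
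$$M(H)\le x+s+\sum_i\big(M(H[L_i])+s\big).$$

Inside $H[L_i]$, the only edges between different components of $G[L_i]$ belong to these at most $p+x$ paths. Every path visits the components in the order fixed in Step 1, so it leaves any prefix of that order at most once. Lemma 2(c) gives
$$M(H[L_i])\le\max_CM(H[C])+2(p+x).$$
Finally, each component $C$ is contiguous within each piece, so $H[C]$ is exactly the threaded graph of the recursive call. Hence $M(H[C])\le F(m/B,p+x)$. ∎

**Theorem 6.** *Let $n\le T\le2^n$. If a computation graph $G$ with at most $n$ nodes has a schedule of memory $s$ and length at most $T$, then*
$$M_{\rm sp}(G)\le s\cdot2^{O(\sqrt{\log n\cdot\log\log T})}.$$

*Proof.* We have $M_{\rm sp}(G)\le F(n,1)$, and $F(m,p)=0$ for $m<1$. We may assume $\rho\ge2$. Unroll Lemma 5 for $h=\lfloor\log n/\log B\rfloor+1$ rounds. The number of slices never exceeds $1+hx$, so $F(n,1)=O(hx\rho^h)$.

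Choose $\log B=\sqrt{\log n\cdot\log\rho}$. Then $\rho^h\le\rho B$, and so $F(n,1)=O(s\,h\lambda\rho B^3)$. The theorem follows because $\log\rho=O(\log\log T)$ and $\log\log T\le\log n$. ∎

Since an optimal schedule can be taken to have length at most $(n+1)^{M(G)}$, it follows that $M(G)=n^{o(1)}$ implies $M_{\rm sp}(G)=n^{o(1)}$.

## 4 A Matching Lower Bound via Scattered Tuples

A schedule can store a few expensive values and then cheaply produce any of the many combinations formed from them. We design the combinations so that every spine places them far apart. Reaching them along the spine then requires other expensive values, which must be recomputed while the current work stays in memory.

### 4.1 Scattering

Fix integers $k,w\ge2$. Put $K=w^k$, choose a prime $q$ with $2K^2\le q\le4K^2$, and put $Q=q^{2k}$. We use the following terms.

- A *point* is an element of $\{1,\dots,w\}\times\mathbb F_q$.
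- A *line* is a set $\{(e,\alpha+\beta e):1\le e\le w\}$ with $\alpha,\beta\in\mathbb F_q$.
- A *tuple* is a sequence $y=(y_1,\dots,y_k)$ of points. Its $k$ *labels* are the pairs $(i,y_i)$.
- A *box* is a product of $k$ lines.

There are $Q$ boxes. Each contains $K$ tuples, which together have only $kw$ labels.

Given a linear order on all tuples, the *window* of $y$ is the shortest interval ending at $y$ whose tuples have at least $K$ distinct labels. Such a window is called *full*. If there is no such interval, the window is the whole initial segment ending at $y$. A box is *scattered* if the windows of its tuples are pairwise disjoint.

**Lemma 7.** *In every order of the tuples, at least half of the boxes are scattered.*

*Proof.* By minimality, the window of $y$ has at most $K-1+k$ labels. It therefore has fewer than $K$ labels other than those of $y$.

Choose a box uniformly at random. Fix $(e_1,\dots,e_k)\in\{1,\dots,w\}^k$, and let $y$ be the tuple of the box whose points have these first coordinates. Conditioned on $y$, the $i$th line is uniform among the $q$ lines through $y_i$. It contains any other given point with probability at most $1/q$. Hence the window of $y$ contains another tuple of the box with probability at most $K/q$.

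A union bound over the $K$ choices of $(e_1,\dots,e_k)$ gives failure probability at most $K^2/q\le1/2$. If no window contains another tuple of the box, the windows are disjoint. ∎

### 4.2 The Construction

A *gate* reading $z_1,\dots,z_m$ is a path $g_0\to\dots\to g_m$ together with the edges $z_i\to g_i$. Its nodes are $g_0,\dots,g_m$, its *head* is $g_0$, and its *output* is $g_m$. We allow $m=0$. To read a gate or a graph means to read its output.

Fix further integers $b,r\ge2$ and $h\ge1$. We define graphs $Z_0,\dots,Z_h$. Each has one output and some designated gates, called *ports*, whose inputs are supplied later.

The graph $Z_0$ is a pyramid on $b$ ports. Its pyramid nodes are $(i,j)$ for $0\le i<b$ and $1\le j\le b-i$. The nodes $(0,j)$ are the outputs of the ports. For $i>0$, node $(i,j)$ has left input $(i-1,j)$ and right input $(i-1,j+1)$. The apex is the output.

The graph $Z_i$ has $r$ *stages*, each containing one copy of $Z_{i-1}$ for every box. For $2\le j\le r$, stages $j-1$ and $j$ are connected as follows.

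- For every label, a *label gate* reads all $Q$ copies in stage $j-1$.
- For every tuple, a *tuple gate* reads the gates of its $k$ labels.
- Every port of a copy in stage $j$ reads the $K$ tuple gates of that copy's box.

A last gate reads all copies in stage $r$ and provides the output of $Z_i$. The ports of $Z_i$ are the ports of its first-stage copies.

Let $G=Z_h$, with the ports of $Z_h$ reading nothing. This is a computation graph of in-degree two.

**Lemma 8.** *We have $\log|V|=O(\log b+h\log r+hk\log K)$. Moreover, $G$ has a schedule of memory $O(b+hrkw)$ and length $2^{O(\log b+hrk\log K)}$.*

*Proof.* There are $(rQ)^h$ copies of $Z_0$, each with $O(b^2+bK)$ nodes. There are fewer copies of the other $Z_i$ in total, and each adds $rQ^{O(1)}$ nodes. Since $\log Q=O(k\log K)$, the size bound follows.

All ports of a copy read the same thing: either nothing or the tuple gates of one box. In the second case, call the outputs of the box's $kw$ label gates the *context* of the copy. In the first case the context is empty. We bound the additional memory $m_i$ and the length $T_i$ needed to compute a copy of $Z_i$ whose context is stored.

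For $Z_0$, compute the ports one at a time, recomputing tuple gates on demand, and then compute the pyramid row by row. This gives $m_0=b+O(1)$ and $T_0=O(b^2+bKk)$.

In $Z_i$, a first-stage copy inherits the stored context. To compute a copy in stage $j\ge2$, first compute and keep its context. We do this by walking along each of its $kw$ label gates and computing the copies in stage $j-1$ on demand. Then run the schedule for $Z_{i-1}$.

Each stage after the first adds at most $kw+2$ to the memory and multiplies the length by at most $4kwQ$. The same bounds hold for the last gate. Thus $m_i\le m_{i-1}+r(kw+2)$ and $T_i\le(4kwQ)^rT_{i-1}$, which gives the claim. ∎

With a spine, each level of the construction instead multiplies the memory by $r$.

**Lemma 9.** $M_{\rm sp}(G)\ge\min\{K/4,\ br^h\}$.

*Proof.* Fix $\pi$ and a schedule for $G_\pi$ of memory $S<K/4$. Between any two consecutive stages, order the tuples by the positions of their gates' outputs in $\pi$. Call a copy *good* if it is in a first stage or if its box is scattered in this order. By Lemma 7, every stage has at least $Q/2>S$ good copies.

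An interval *rebuilds* a copy if the copy is absent at the start of the interval and its output is seen during the interval. We prove the following by induction on $i$.

> If $J$ rebuilds a copy $C$ of $Z_i$, then there are a nonempty interval $J'\subseteq J$ and a port of $C$ such that at least $br^i$ nodes of $C$ are in memory at every time in $J'$, and everything the port reads is seen during $J'$.

The whole schedule rebuilds $Z_h$, so this implies $S\ge br^h$.

*Base case.* We adapt Cook's pyramid argument [8]. A *route* is a path of $G$ within $C$ from the head of a port to the apex. Choose a time $t_1\in J$ at which the apex is in memory. Let $t<t_1$ be the last earlier time in $J$ at which some route $R$ is absent. Let $t'\in(t,t_1]$ be the first time after $t$ at which the output of the port of $R$ is in memory, and put $J'=(t,t']$. By Lemma 1, everything this port reads is seen during $J'$.

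Throughout $J'$, the part of $R$ above the port is absent, but no route is absent. Consider each of the $b-1$ nodes of $R$ above the port, and its input that is not on $R$. If this is the left input, descend from it along left inputs. Otherwise descend along right inputs. Then continue back through the port reached to its head.

These $b-1$ side paths are disjoint from one another and from $R$. Each forms a route together with an absent final part of $R$. So at every time in $J'$, each side path has a node in memory, and so does the port of $R$. This gives $b$ nodes.

*Inductive step.* We first show how to pass from one stage of $C$ to the previous one.

> (∗) Let $j\ge2$. If all tuple outputs read by a good copy in stage $j$ are seen during an interval $I$, then $I$ rebuilds a good copy in stage $j-1$.

For each tuple $y$ in the copy's box, define two sets. Let $\Sigma_y$ be the segment of the spine from the output of the first tuple in the window of $y$ to the output of $y$. Let $\Gamma_y$ be the union of the tuple gates in that window. Since the box is scattered, the sets $\Sigma_y$ are pairwise disjoint, the sets $\Gamma_y$ are pairwise disjoint, and at most one window is not full.

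As $2S+1<K$, some $y$ has a full window with both $\Sigma_y$ and $\Gamma_y$ absent at the start of $I$. Apply Lemma 1 to $\Sigma_y$ and then to each gate in $\Gamma_y$. It follows that the outputs of at least $K$ label gates are seen during $I$.

Since $K>S$, one of these label gates is absent at the start of $I$. By Lemma 1, the output of every copy in stage $j-1$ is seen during $I$. More than $S$ of these copies are good, so some good copy is absent at the start of $I$. This proves (∗).

Now suppose $J$ rebuilds $C$. Lemma 1, applied to the last gate, shows that $J$ rebuilds a good copy in stage $r$. Apply the induction hypothesis to this copy to obtain $J_r\subseteq J$. By (∗), $J_r$ rebuilds a good copy in stage $r-1$. Continuing in this way gives intervals
$$J_1\subseteq J_2\subseteq\dots\subseteq J_r,$$
where stage $j$ has at least $br^{i-1}$ nodes in memory at every time in $J_j$. The stages are disjoint, so $C$ has at least $br^i$ nodes in memory throughout $J_1$. The port obtained in stage 1 is a port of $C$, and we take $J'=J_1$. ∎

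### 4.3 Choosing the Parameters

**Theorem 10.** *For $n^{\log n}\le T\le2^n$,*
$$P(n,T)=2^{\Theta(\sqrt{\log n\cdot\log\log T})}.$$
*For every $T\ge n$, $P(n,T)\ge2^{\Omega(\sqrt{\log n})}$. Both lower bounds hold for graphs of in-degree two.*

*Proof.* The upper bound is Theorem 6. For the lower bounds, take $k=2$, $h\ge4$ and $w=b=r^h$. Lemma 9 gives $M_{\rm sp}(G)\ge r^{2h}/4$, while the schedule of Lemma 8 has memory $O(hr^{h+1})$. The ratio is $\Omega(r^{h-1}/h)$, which is $\Omega(r^{h/4})$. For an absolute constant $c\ge1$, Lemma 8 also gives
$$\log|V|\le ch^2\log r,\qquad \log(\text{length})\le crh^2\log r.$$

For $n^{\log n}\le T\le2^n$, choose
$$r=\big\lfloor(\log T)^{1/(16c)}\big\rfloor,\qquad h=\Big\lfloor\sqrt{\log n/(c\log r)}\Big\rfloor.$$
We have $r\ge2$ for large $n$, and $h\ge4$ because $\log T\le n$. The graph has at most $n$ nodes. Both $r$ and $\log n$ are at most $\sqrt{\log T}$, so the length is at most $2^{r\log n}\le T$. Finally, $h\log r=\Omega(\sqrt{\log n\cdot\log\log T})$.

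For the second claim, take $r=2$ and $h=\lfloor\sqrt{\log n/(2c)}\rfloor$. Then the size and the length are both at most $n$. ∎

**Corollary 11.** *For infinitely many $n$, there is an $n$-node computation graph of in-degree two with $M(G)=O(\log^{2/3}n)$ and $M_{\rm sp}(G)\ge2^{\Omega(\log^{1/3}n)}$.*

*Proof.* Take $w=b=r=2$ and $h=k$. Then $\log n=\Theta(k^3)$. Lemma 8 gives $M(G)=O(k^2)$, and Lemma 9 gives $M_{\rm sp}(G)\ge2^{k-2}$. ∎

## 5 Stronger Separations via Schedule Length

Theorem 6 places no useful bound on the length of the new schedule. We now show that this is unavoidable. We need an expander whose expansion survives any grouping of its nodes into blocks.

**Lemma 12.** *Fix an integer $c\ge4$ and put $\Delta=60c$. For every sufficiently large integer $a$, with $N=a^c$ and $S=a^{c-3}$, there is a bipartite graph with $N$ lower nodes and $N$ upper nodes, each upper node of degree at most $\Delta$, that has the following property.*

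*Partition each side arbitrarily into blocks of size $a$, and mark at least a third of the lower blocks. Then at least half of the upper blocks can be declared good so that any $S$ good blocks together have neighbors in more than $aS$ marked blocks.*

*Proof.* Let each upper node make $\Delta$ independent uniform picks among the lower nodes. We claim that both of the following hold with positive probability.

(i) For every set $D$ of at least $N/3$ lower nodes, fewer than $N/4$ upper nodes have fewer than $\Delta/6$ picks in $D$.

(ii) For every partition of the lower side into blocks, and all sets $D_1,\dots,D_{a^2}$ that are each a union of $aS$ blocks, fewer than $N/4$ upper nodes have at least $\Delta/6$ picks in a single $D_j$.

By Hoeffding's inequality and a union bound, (i) fails with probability at most $4^Ne^{-\Delta N/72}=o(1)$.

For (ii), there are at most $N^N$ partitions and at most $N^{a^3S}=N^N$ choices of the sets $D_j$. Each $D_j$ contains a $1/a$ fraction of the lower nodes. A given upper node therefore has at least $\Delta/6$ picks in some $D_j$ with probability at most $2^\Delta a^{2-10c}$. So (ii) fails with probability at most
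$$N^{2N}\,2^N\big(2^\Delta a^{2-10c}\big)^{N/4}=\big(2^{1+\Delta/4}a^{(1-c)/2}\big)^N=o(1).$$

Fix picks satisfying (i) and (ii). Given the partitions and marks, repeatedly discard $S$ remaining upper blocks that together have neighbors in at most $aS$ marked blocks. There are $a^2S$ upper blocks, so this takes at most $a^2$ rounds. Let $D_j$ be a union of $aS$ lower blocks containing the marked blocks met in round $j$.

Suppose more than half of the upper blocks are discarded. By (i), more than $N/4$ discarded nodes have at least $\Delta/6$ picks in marked blocks. For each such node, these picks lie in the set $D_j$ of its round. This contradicts (ii). We declare the remaining blocks good. ∎

**Theorem 13.** *For every $\varepsilon>0$ and infinitely many $n$, there is an $n$-node computation graph $G$ of in-degree two such that:*

1. *$G$ has a schedule of length $O(n)$ and memory $O(\log n)$.*
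2. *For every topological order $\pi$, every schedule for $G_\pi$ of memory at most $n^{1-\varepsilon}$ has length $n^{\Omega(\log n)}$.*

*The implied constants depend only on $\varepsilon$.*

*Proof.* Use Lemma 12 with $c+1>4/\varepsilon$, and put $d=\lfloor\log a/\log(3\Delta)\rfloor$. The graph has rows $0,\dots,d$ of $N$ gates each. Gates in row 0 read nothing. Each later row reads the preceding row according to the bipartite graph. One more gate reads all of row $d$, and is followed by a path of $aN$ nodes. Thus $n=\Theta(a^{c+1})$, and $S\ge n^{1-\varepsilon}$ for large $a$.

Recomputing every input on demand evaluates a gate in row $i$ in at most $(3\Delta)^i\le a$ steps with memory $O(i+1)$. This proves the first claim.

For the second, fix $\pi$ and a schedule for $G_\pi$ of memory at most $S$. Order the gates of each row by the positions of their outputs in $\pi$, and cut the row into consecutive blocks of size $a$. Mark all blocks of row 0. For $i=1,\dots,d$, obtain the good blocks of row $i$ from Lemma 12, and mark every block that immediately follows a good block. This marks at least $N/(2a)-1\ge N/(3a)$ blocks, so the process can continue.

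An interval *touches* a block if the output of one of its gates is seen during the interval. An *$i$-task* is an interval that touches at least $4S$ marked blocks of row $i$. We claim that for $i\ge1$, every $i$-task $J$ contains at least $a/6$ disjoint $(i-1)$-tasks.

For a marked block $\beta$ of row $i$ touched by $J$, let $\beta^-$ be the good block preceding it. Consider the gates of $\beta^-$, together with the segment of the spine from the first output of $\beta^-$ to the last output of $\beta$. A node lies in at most one gate and in at most two such segments. So for at least $4S-3S=S$ choices of $\beta$, the gates and the segment are all absent at the start of $J$.

For these choices, apply Lemma 1 to the segment up to a seen output of $\beta$, and then to each gate of $\beta^-$. Everything read by $\beta^-$ is seen during $J$. By Lemma 12, $J$ touches more than $aS$ marked blocks of row $i-1$.

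Cut $J$ into consecutive intervals, ending each as soon as it becomes an $(i-1)$-task. A single time touches at most $S$ blocks. Each of these tasks therefore touches at most $5S$ marked blocks of row $i-1$, and the leftover interval touches fewer than $4S$. There are at least $(a-4)/5\ge a/6$ tasks, as claimed.

The whole schedule is a $d$-task. Its length is therefore at least $(a/6)^d=n^{\Omega(\log n)}$. ∎

## 6 Related Work

The closest work is that of Kumar et al. [13], whose spine-addition theorem (Theorem 8 of their supplement) prompted our question. Their guarantee is in terms of pathwidth. For bounded in-degree, the general bound of Hopcroft, Paul and Valiant [10] gives $M(G_\pi)=O(n/\log n)$ for every $\pi$. We know of no earlier upper bound on $M_{\rm sp}(G)$ in terms of $M(G)$ for general graphs, and of no earlier separation between the two. Beisegel et al. [1] study Hamiltonian paths that respect a partial order, but there the path must already be present in the graph.

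Checkpointing by replaying segments was developed by Griewank [9], by Chen et al. [6] for deep networks, and by Siskind and Pearlmutter [17] for general programs. Checkmate [11] fixes the order in which nodes are *first* computed. With unlimited length that constraint alone costs no memory, since each node can be computed from scratch in turn. A spine constrains the recomputations as well.

Several of our tools have precedents. Splitting a computation at its middle configuration goes back to Savitch [16] and Bennett [2]. Sampling to estimate reachability sets is due to Cohen [7], and Jambulapati, Liu and Sidford [12] partition digraphs by reachability to and from sampled nodes. Bounds in the style of Lemma 2 appear, for example, in Bilardi and De Stefani [3].

The base case of Lemma 9 is Cook's argument [8]. Stacking graphs and passing to subintervals of time follows Paul, Tarjan and Celoni [15] and Lengauer and Tarjan [14]. In their constructions all edges are chosen by the designer of the graph, whereas our bounds must hold for a spine chosen afterwards. Lemma 7 is related in spirit to lower bounds on crossing numbers of spanning paths [5]. Carlson and Savage [4] also use long paths to force recomputation.

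## 7 Conclusions

Every computation graph can be serialized at a cost in memory of a factor $2^{O(\sqrt{\log n\cdot\log\log T})}$, and this is optimal for $n^{\log n}\le T\le2^n$. If the length must remain polynomial, the cost can be nearly linear in $n$.

Two finer gaps remain. For polynomial $T$, our bounds on $P(n,T)$ differ by a factor of $\sqrt{\log\log n}$ in the exponent. For graphs of polylogarithmic memory, the worst-case value of $\log M_{\rm sp}(G)$ lies between $\Omega(\log^{1/3}n)$ and $O(\sqrt{\log n\cdot\log\log n})$. Also, Lemma 3 uses optimal schedules, so we do not claim that Algorithm 1 runs in polynomial time. It would be interesting to find an equally good spine efficiently.
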